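# The worst network for equilibrium seeking in aggregative games: directed rings and the undecidability of time-scale separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking-based Nash equilibrium seeking converges when the strategies move slowly compared with the consensus dynamics. We ask which network, and which placement of the agents on it, is the least favorable. For quadratic games with finitely many agent types and a generalized aggregator, we determine the worst growth factor of the TRADES algorithm exactly, in the large-population limit. It is given by a joint spectral radius and is approached by directed rings. We then show that no algorithm can decide whether time-scale separation is needed, even for three types and strongly monotone games. A simple reciprocity identity is nevertheless necessary to avoid separation. In a voltage support game, an arbitrarily small disagreement on the voltage weights forces the safe stepsize down from a network-independent constant to the order of the spectral gap.

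## I. Introduction

In an aggregative game, each cost depends on the agent's own strategy and on an aggregate of all strategies. Distributed methods for computing a Nash equilibrium (NE) replace this aggregate with local estimates, updated by dynamic consensus [1]–[3]. The TRADES algorithm of Carnevale, Fabiani, Fele, Margellos and Notarstefano [1], [2] does so on directed graphs. It allows a *generalized aggregator*, to which each agent contributes through its own map. Its linear convergence follows from a singular perturbation argument, for stepsizes below a threshold that depends on the game and on the network.

Neither auxiliary system in that argument sees where the agents are placed. The reduced system ignores the network, and the boundary layer system ignores the game. With a generalized aggregator, however, different agents respond to the estimates through matrices that need not commute, so their order along a path may matter. We therefore ask: *given the types of agents, which network is the worst, and can one tell whether the separation of time scales is needed at all?*

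Available results for games give sufficient conditions. Explicit stepsize regions are derived in [4], and a single-timescale scheme for undirected graphs is proposed in [5]. For a common cost of the aggregate and symmetric weights, the related method of [6] needs no network-dependent tuning. For general linear networks, identical agents admit an exact Nyquist test [7]. Heterogeneous agents are handled by sufficient gain, convex-hull or phase conditions [8]–[10]. Long directed rings are a known source of instability for higher-order consensus [11]. To our knowledge, no exact criterion over all directed networks has been given for heterogeneous agents that exchange vectors.

We provide such a criterion and show that rings are extremal (Theorem III.4). It leads to a third auxiliary system, a switched linear system that evolves along the ring and whose switching signal is the seating order. Its low-frequency limit yields a reciprocity condition (Theorem III.5). Its high-frequency limit yields undecidability (Theorem III.6), by reduction from a theorem of Blondel and Tsitsiklis [14]. The first step of that reduction doubles the dimension and adds one matrix. A construction of the same kind is used in [15] for continuous-time switched systems. In our setting nothing switches in time: both the game and the network are fixed.

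*Notation:* $\rho(M)$ is the spectral radius of $M$, and $\mathrm i$ is the imaginary unit. Given a finite family $M=\{M_k\}$ of complex square matrices and a word $\mathbf k=(k_1,\dots,k_\ell)$ of length $|\mathbf k|=\ell$, we set $M_{\mathbf k}:=M_{k_1}\cdots M_{k_\ell}$. The joint spectral radius is
$$\hat\rho(M):=\inf_{\ell}\max_{|\mathbf k|=\ell}\|M_{\mathbf k}\|^{1/\ell}.$$
As an infimum of continuous functions, it is upper semicontinuous. We use three published facts.

- **(J1)** $\hat\rho(M)$ is the infimum of $\max_k\|M_k\|$ over all induced norms [12].
- **(J2)** $\hat\rho(M)=\sup_{\mathbf k}\rho(M_{\mathbf k})^{1/|\mathbf k|}$ [13].
- **(J3)** Whether $\hat\rho(\{S_1,S_2\})\le1$, for given rational square matrices $S_1,S_2$, is undecidable [14].

## II. Problem setup and case study

### A. Problem setup

Let $\mathcal K$ be a finite set of types. A *population* consists of $N\ge2$ agents with types $k_1,\dots,k_N\in\mathcal K$. Agent $i$ minimizes $J_i(x_i,\sigma(x))$ over $x_i\in\mathbb R^{n_i}$, where
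$$\sigma(x):=\frac1N\sum_{i=1}^N\phi_i(x_i)\in\mathbb R^d .$$
Given an estimate $s$ of the aggregate, its gradient is
$$\tilde F_i(x_i,s):=\nabla_1J_i(x_i,s)+\tfrac1N\nabla\phi_i(x_i)\nabla_2J_i(x_i,s).$$
The pseudo-gradient $F(x)$ stacks the vectors $\tilde F_i(x_i,\sigma(x))$. We consider quadratic costs and linear aggregation rules. Thus, for an agent of type $k$,
$$\tilde F_i(x_i,s)=A_k^Nx_i+B_k^Ns+c_k^N,\qquad \phi_i(x_i)=\Phi_k^Nx_i. \tag{1}$$
We call these data a *catalogue*. The superscript is needed even when the costs do not depend on $N$. For instance,
$$J_i(x_i,s)=\tfrac12x_i^\top Qx_i+x_i^\top B_ks,\qquad \phi_i(x_i)=\Phi_kx_i \tag{2}$$
gives $A_k^N=Q+\Phi_k^\top B_k^\top/N$.

### B. Case study: voltage support with individual weights

In the case study of [1], the aggregate is the vector of bus voltage variations caused by electric vehicle chargers. All agents penalize its deviation from a reference with the same weight matrix. We examine a small version in which the weights may differ.

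Take a three-bus line with unit reactances and a single time slot. An agent's type is its bus, and its strategy is its reactive power injection. The aggregation rules are the columns of the reactance matrix,
$$\xi_1=(1,1,1)^\top,\qquad \xi_2=(1,2,2)^\top,\qquad \xi_3=(1,2,3)^\top .$$
An agent of type $k$ has $\phi_i(x_i)=\xi_kx_i$ and
$$J_i(x_i,s)=\tfrac12x_i^2+\tfrac N2\|s-\bar\sigma\|_{H_k}^2, \tag{3}$$
where $H_1=H_2=I$, $H_3=\operatorname{diag}(1,1,1+\theta)$ and $\theta\in[0,1/3]$. So the agents at the end of the line give extra weight $\theta$ to their own voltage. The factor $N$ keeps the voltage incentive from vanishing in large populations. We return to this game in §IV.

## III. Worst-case networks for Nash equilibrium seeking

### A. Algorithm description and main results

TRADES has a gradient stepsize $\gamma$ and a convex combination parameter $\delta$. Without local constraints, they enter only through $\alpha:=\gamma\delta$. With $s_i^t:=\phi_i(x_i^t)+z_i^t$, the algorithm is
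$$x_i^{t+1}=x_i^t-\alpha\tilde F_i(x_i^t,s_i^t),\qquad z_i^{t+1}=\sum_jw_{ij}s_j^t-\phi_i(x_i^t). \tag{4}$$
The following assumptions hold throughout.

**Assumption III.1** (Catalogue). As $N\to\infty$, $(A_k^N,B_k^N,\Phi_k^N)$ converges to a limit $(A_k,B_k,\Phi_k)$. There are $\mu,L>0$ such that each map $x\mapsto A_k^Nx$, and the pseudo-gradient of each population, is $\mu$-strongly monotone and $L$-Lipschitz.

**Assumption III.2** (Network). The matrix $W=(w_{ij})$ is nonnegative and doubly stochastic, its directed graph is strongly connected, and $w_{ii}\ge1/2$ for all $i$.

Agents can enforce the last condition locally, by using $(I+W)/2$. The *gap* of $W$ is $1-\|W-\mathbf 1\mathbf 1^\top/N\|_2$, which is positive under Assumption III.2. The *ring* has $w_{ii}=w_{i,i+1}=1/2$, with cyclic indices. The *ring $\mathbf k^n$* seats the types according to $n$ repetitions of the word $\mathbf k$.

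Each population has a unique NE $x^\star$. We say that TRADES *converges* if $x^t\to x^\star$ and $s_i^t\to\sigma(x^\star)$ linearly whenever $\sum_iz_i^0=0$. The *growth factor* $\varrho$ is the spectral radius of the linear part of (4). It is at least one, because $\sum_iz_i^t$ is conserved. We say that TRADES *diverges* if $\varrho>1$. In that case $x^t$ is unbounded for $z^0=0$ and almost every $x^0$, as shown in Step 1 below.

Fix positive bounds $\beta_B\ge\|B_k^N\|$ and $\beta_\Phi\ge\|\Phi_k^N\|$, and set
$$\beta:=\beta_B\beta_\Phi,\qquad c:=\min\Big\{\frac{\mu}{L^2},\frac{\mu}{\beta(\mu+2L)}\Big\}.$$
The next lemma is the usual two-time-scale estimate (cf. [2], [4]).

**Lemma III.3.** *TRADES converges if the gap is at least $g$ and $0<\alpha<cg$.*

*Proof.* Let $B$ and $\Phi$ be the block diagonal matrices of the agents' data, and let $e_i:=s_i-\sigma(x)$. Then $e$ has zero mean and $x^{t+1}-x^t=-\alpha(F(x^t)+Be^t)$. Moreover, $e^{t+1}$ equals $(W\otimes I)e^t$ plus the zero-mean part of $\Phi(x^{t+1}-x^t)$. Hence one step maps $(\|x-x^\star\|,\beta_B\|e\|)$ to a vector bounded componentwise by its image under
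$$\begin{bmatrix}1-\alpha\mu/2&\alpha\\ \alpha\beta L&1-g+\alpha\beta\end{bmatrix}. \tag{5}$$
This nonnegative matrix is Schur, since $\frac{\mu}{2}(g-\alpha\beta)>\alpha\beta L$. ∎

Let $\bar\alpha(g)$ be the supremum of all $a$ such that TRADES converges for every $\alpha\in(0,a)$, every population, and every network with gap at least $g$. By the lemma, $\bar\alpha(g)\ge cg$. We name the two extreme cases:

- the catalogue *needs separation* if $\bar\alpha(g)=\Theta(g)$ as $g\to0$;
- it is *separation-free* if $\inf_{g>0}\bar\alpha(g)>0$.

To each type we attach the $d\times d$ matrices
$$G_k^N(p):=\Phi_k^N(pI+A_k^N)^{-1}B_k^N,$$
$$T_k^N(\lambda):=\Big[(2\lambda-1)I+2(\lambda-1)\,G_k^N\Big(\frac{\lambda-1}{\alpha}\Big)\Big]^{-1}. \tag{6}$$
We drop the superscript for the limit data, and write $T(\lambda):=\{T_k(\lambda)\}_{k\in\mathcal K}$. Finally, define
$$r(\alpha):=\min\{r\ge1:\ \hat\rho(T(\lambda))\le1\text{ whenever }|\lambda|=r\}. \tag{7}$$

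**Theorem III.4** (Rings are the worst networks). *Let $0<\alpha<c/2$.*

*(i) Fix $N$. If $\hat\rho(T^N(\lambda))<1$ for all $\lambda\neq1$ on the unit circle, then TRADES converges for every population of size $N$ and every network.*

*(ii) Along any sequence of populations in which the number of agents of each type tends to infinity,*
$$\sup_W\varrho\ \longrightarrow\ r(\alpha).$$

*(iii) For every $r'<r(\alpha)$ there is a word $\mathbf k$ such that the ring $\mathbf k^n$ has $\varrho>r'$ for all large $n$.*

*(iv) If the matrices in (1) do not depend on $N$, then $\varrho\le r(\alpha)$ always. In this case TRADES diverges for some population and network if and only if it diverges on some ring.*

The limit in (ii) does not depend on the proportions of the types. If the $T_k(\lambda)$ commute, as they do for $d=1$, then $\hat\rho(T(\lambda))=\max_k\rho(T_k(\lambda))$. Mixing types can therefore worsen the limit only when the aggregate is a vector.

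The matrix $\Gamma_k:=G_k(0)$ describes the steady-state response of type $k$ to a change in its estimate. These matrices give a practical test.

**Theorem III.5** (Reciprocity). *The catalogue needs separation if, for some word $(k_1,\dots,k_\ell)$,*
$$\operatorname{tr}(\Gamma_{k_1}\cdots\Gamma_{k_\ell})\neq\operatorname{tr}(\Gamma_{k_\ell}\cdots\Gamma_{k_1}).$$

No computable test, however, covers all catalogues.

**Theorem III.6** (Undecidability). *From rational square matrices $S_1,S_2$ of equal size, one can compute a catalogue of three types of the form (2), with rational $Q,B_k,\Phi_k$, which satisfies Assumption III.1 with $\mu=1/2$ and $L=5$ and has the following properties.*

*(a) If $\hat\rho(\{S_1,S_2\})\le1$, then TRADES converges for every $\alpha\in(0,1/100)$, every population and every network.*

*(b) Otherwise, the catalogue needs separation, and for every sufficiently small $\alpha$ TRADES diverges on some ring.*

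*Each type on its own behaves as in (a). It is undecidable whether a catalogue is separation-free, and whether it needs separation.*

Local constraints whose interior contains $x^\star$ do not change the iteration of [1] near the equilibrium. For such constraints, the theorems hold with convergence and divergence read as local exponential stability and instability.

### B. Proof of Theorem III.4

We regard each agent as a filter from its neighbors' estimates to its own. A general network averages the outputs of these filters, which cannot increase their maximum in any norm. A ring composes them without averaging. The proof has five steps.

*1. Agents as filters:* We work with deviations from the equilibrium. The matrix $\tilde W:=2W-I$ is stochastic. Put $u_i:=\sum_j\tilde w_{ij}s_j$. For an agent of type $k$, (4) becomes
$$\begin{aligned}x_i^{t+1}&=x_i^t-\alpha(A_k^Nx_i^t+B_k^Ns_i^t),\\ s_i^{t+1}&=\tfrac12s_i^t+\Phi_k^N(x_i^{t+1}-x_i^t)+\tfrac12u_i^t.\end{aligned} \tag{8}$$
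When $u_i=0$, the pair $(\|x_i\|,\beta_B\|s_i\|)$ obeys the comparison (5) with $g=1/2$. So (8) is Schur stable for $\alpha<c/2$, and the same holds for the limit data.

Eliminating $x_i$ shows that the transfer matrix from $u_i$ to $s_i$ is (6). Hence $T_k^N$ is holomorphic on $|\lambda|\ge1$, vanishes at infinity, and satisfies $T_k^N(1)=I$. It converges to $T_k$ uniformly on compact subsets of this region. A number $\lambda$ with $|\lambda|\ge1$ is an eigenvalue of the iteration if and only if
$$s_i=T_{k_i}^N(\lambda)\sum_j\tilde w_{ij}s_j\qquad\text{for all }i \tag{9}$$
has a nonzero solution.

In the coordinates $(x,z)$, with block diagonal $A,B,\Phi$ and $W_d:=W\otimes I$, the iteration matrix is
$$I+\begin{bmatrix}-\alpha(A+B\Phi)&-\alpha B\\ (W_d-I)\Phi&W_d-I\end{bmatrix}. \tag{10}$$
A left eigenvector for an eigenvalue with $|\lambda|>1$ has a nonzero $x$-part, since otherwise $\lambda$ would be an eigenvalue of $W$. Thus $z^0=0$ and almost every $x^0$ excite this mode. Then $x^t$ is unbounded, because a bounded $x^t$ would let $z^t$ grow at most linearly.

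*2. From a circle to its exterior:* The next lemma applies to both $T$ and $T^N$.

**Lemma III.7.** *If $\hat\rho(T(\lambda))\le1$ on the circle $|\lambda|=r\ge1$, then $\hat\rho(T(\lambda))\le r/|\lambda|$ for all $|\lambda|\ge r$.*

*Proof.* Let $|\mathbf k|=\ell$. The function $\operatorname{tr}\big(T_{\mathbf k}(\lambda)^n\big)$ is bounded by $d$ on the circle and vanishes to order at least $n\ell$ at infinity. By the Schwarz lemma, its modulus is at most $d(r/|\lambda|)^{n\ell}$ outside the circle. Since $\rho(M)=\limsup_n|\operatorname{tr}M^n|^{1/n}$, we obtain $\rho(T_{\mathbf k}(\lambda))\le(r/|\lambda|)^\ell$. Now apply (J2). ∎

The set in (7) contains all large $r$. It is closed by (J2) and the continuity of $\rho$, so the minimum exists.

*3. Excluding eigenvalues:* Suppose that $|\lambda|\ge1$ and $\hat\rho(T^N(\lambda))<1$. By (J1), there is a norm in which $\|T_k^N(\lambda)\|\le\kappa<1$ for all $k$. Then (9) gives $\max_i\|s_i\|\le\kappa\max_i\|s_i\|$, so $s=0$. Hence $\lambda$ is not an eigenvalue, whatever the population and the network. This is a vector form of the gain argument in [8].

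*4. Creating eigenvalues:* In the next lemma, a ring may consist of only some of the $N$ agents.

**Lemma III.8.** *Suppose that $\rho(T_{\mathbf k}(\lambda_0))>1$, and let $\mathcal H\subset\{|\lambda|>1\}$ be a closed half-line starting at $\lambda_0$. There is $\lambda_1\in\mathcal H$ such that, as $n,N\to\infty$, the ring $\mathbf k^n$ with data $(A_k^N,B_k^N,\Phi_k^N)$ has an eigenvalue tending to $\lambda_1$.*

*Proof.* Along $\mathcal H$, the function $\rho(T_{\mathbf k})$ is continuous and tends to zero. So for some $\lambda_1\in\mathcal H$, the matrix $T_{\mathbf k}(\lambda_1)$ has an eigenvalue $\zeta$ of modulus one. Choose $n$-th roots of unity $\zeta_n\to\zeta$. Then
$$\det(\zeta_nI-T^N_{\mathbf k}(\lambda))\ \longrightarrow\ \det(\zeta I-T_{\mathbf k}(\lambda))$$
locally uniformly on $|\lambda|>1$. The limit vanishes at $\lambda_1$. It is not identically zero, since it tends to $\zeta^d$ at infinity.

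By Hurwitz's theorem, the left-hand side has a zero $\lambda$ tending to $\lambda_1$. At this zero, $T^N_{\mathbf k}(\lambda)^n$ has the eigenvalue $\zeta_n^n=1$. On the ring, (9) reads $s_i=T^N_{k_i}(\lambda)s_{i+1}$, so it has a nonzero solution. ∎

*5. Conclusion:* Under the hypothesis of (i), Steps 2 and 3 exclude all eigenvalues with $|\lambda|\ge1$ other than $1$. Consider a fixed vector in the invariant subspace $\sum_iz_i=0$. It satisfies $W_ds=s$, so $s_i=\sigma(x)$ for all $i$. Then $x$ is in the kernel of the Jacobian of $F$, and strong monotonicity forces the vector to vanish. The iteration is therefore Schur on this subspace, which proves (i).

Statement (iii) is trivial if $r(\alpha)=1$. Otherwise, take $r_0$ with $\max\{1,r'\}<r_0<r(\alpha)$. By (7) and (J2), we have $\rho(T_{\mathbf k}(\lambda_0))>1$ for some word $\mathbf k$ and some $\lambda_0$ of modulus $r_0$. Lemma III.8, applied to the outward radial half-line, proves (iii).

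For the upper bound in (ii), take $r>r(\alpha)$. Lemma III.7 gives $\hat\rho(T(\lambda))\le r(\alpha)/r<1$ on $|\lambda|=r$. By upper semicontinuity and compactness, $\hat\rho(T^N(\lambda))<1$ on this circle for all large $N$. Steps 2 and 3 then give $\varrho\le r$ for every network. If $T^N=T$, these steps apply directly with $r=r(\alpha)$. Together with (iii), this proves (iv).

For the lower bound in (ii), we may assume $r(\alpha)>1$. Take $r'$ and $\mathbf k$ as above. Seat part of the given population on a ring $\mathbf k^n$, with $n\to\infty$, and give all other agents self-weight one. The iteration decouples, and Lemma III.8 gives $\varrho>r'$ for large $N$. Now replace $W$ by
$$(1-\eta)W+\tfrac\eta2(I+\mathbf 1\mathbf 1^\top/N).$$
For small $\eta>0$, this restores Assumption III.2 and preserves the strict inequality. ∎

### C. Proof of Theorem III.5

*1. The spatial system:* Put $E_k(p):=p(I+G_k(p))$. By (6),
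$$T_k(1+\alpha p)=(I+2\alpha E_k(p))^{-1}.$$
For small $\alpha$, passing through an agent is thus one implicit Euler step of the switched system $v'=-E_k(p)v$. The independent variable is position along the ring.

**Lemma III.9.** *Suppose that*
$$\rho\big(e^{-t_1E_{k_1}(p)}\cdots e^{-t_\ell E_{k_\ell}(p)}\big)>1 \tag{11}$$
*for some $p$ with $\operatorname{Re}p>0$, some types $k_j$ and some $t_j\ge0$. Then, for every sufficiently small $\alpha$, TRADES diverges on some ring. Moreover, the catalogue needs separation.*

*Proof.* Let $\mathbf k$ consist of $\lfloor t_j/(2\alpha)\rfloor$ copies of $k_j$, for $j=1,\dots,\ell$. As $\alpha\to0$, the matrix $T_{\mathbf k}(1+\alpha p)$ tends to the product in (11). For each small $\alpha$ we can therefore apply Lemma III.8 to the half-line $1+\alpha p+[0,\infty)$. It gives a ring with an eigenvalue $\lambda$ such that $\operatorname{Re}\lambda>1$.

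Fix one such stepsize $\alpha_0$ and one such ring $W_0$, with gap $g_0$. For $\eta\in(0,1]$, keep the population and set
$$\alpha=\eta\alpha_0,\qquad W=(1-\eta)I+\eta W_0 .$$
This network has gap at least $\eta g_0$. By (10), the iteration has the eigenvalue $1+\eta(\lambda-1)$, whose real part exceeds one. Hence $\bar\alpha(g)\le(\alpha_0/g_0)g$ for all $g\le g_0$. ∎

*2. The low-frequency limit:* Suppose that the catalogue does not need separation, so that (11) never holds. Take $p=\eta(\eta-\mathrm i)$, replace $t_j$ by $t_j/\eta$, and let $\eta\downarrow0$. After removing scalar factors of modulus one, we obtain
$$\rho\big(e^{\mathrm it_1\Gamma_{k_1}}\cdots e^{\mathrm it_\ell\Gamma_{k_\ell}}\big)\le1\qquad\text{for all }k_j\text{ and all }t_j\ge0. \tag{12}$$
In particular, no eigenvalue of $\Gamma_k$ has negative imaginary part. Since $\Gamma_k$ is real, its spectrum is real.

*3. A compact group:* Bring the $\Gamma_k$ to a common block triangular form over $\mathbb C$, with irreducible diagonal blocks. Fix one block, with matrices $\Gamma_k'$. Let $\Sigma$ be the semigroup generated by $e^{\mathrm it\Gamma_k'}$, for $t\ge0$ and $k\in\mathcal K$. It is irreducible, and its traces are bounded by (12).

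We use a classical trace argument (see [16]). By Burnside's theorem, $\Sigma$ contains a basis $\{Y_j\}$ of the full matrix algebra. The map $X\mapsto(\operatorname{tr}XY_j)_j$ is a linear isomorphism and is bounded on $\Sigma$. Therefore $\Sigma$ is bounded.

All determinants in $\Sigma$ have modulus one. Its closure is thus a compact semigroup of invertible matrices, and hence a compact group. Averaging an inner product over this group gives a basis in which the group is unitary. In that basis every $\Gamma_k'$ is Hermitian, so
$$\operatorname{tr}(\Gamma'_{k_1}\cdots\Gamma'_{k_\ell})=\overline{\operatorname{tr}(\Gamma'_{k_\ell}\cdots\Gamma'_{k_1})}.$$
Sum over the blocks. Since the $\Gamma_k$ are real, the two traces in the theorem are equal for every word. ∎

### D. Proof of Theorem III.6

We encode $S_1,S_2$ in the high-frequency limit of the spatial system. The main task is to rule out instability from any other source, at every frequency and every population size. There are five steps.

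*1. Three projections:* Let $S_1,S_2\in\mathbb Q^{n\times n}$, set $d=2n$, and define
$$\Pi_k:=\begin{bmatrix}0&0\\S_k&I\end{bmatrix}\ \ (k=1,2),\qquad \Pi_3:=\begin{bmatrix}I&I\\0&0\end{bmatrix}.$$
These matrices are idempotent and have rank $n$. If $\|S_k\|\le1+\eta$ in some induced norm, then $\|\Pi_k\|\le1+\eta$ for the norm $\|(v,v')\|=\|v\|+\|v'\|$. Also, $\Pi_3\Pi_k$ maps $(v,0)$ to $(S_kv,0)$ for $k=1,2$. By (J1) and (J2),
$$\hat\rho(\Pi)\le1\iff\hat\rho(\{S_1,S_2\})\le1. \tag{13}$$

*2. The catalogue:* For a rational $\varepsilon>0$, define two elementary agents, each with a two-dimensional strategy and a scalar aggregate:
$$\begin{aligned}Q^{(0)}&=\operatorname{diag}(1,4),&\Phi^{(0)}&=[\,2\ \ 2\,],&B^{(0)}&=\varepsilon[\,2\ \ {-2}\,]^\top,\\ Q^{(1)}&=\operatorname{diag}(1,1),&\Phi^{(1)}&=[\,2\ \ 1\,],&B^{(1)}&=\varepsilon[\,2\ \ {-1}\,]^\top.\end{aligned}$$
Let $Q,\hat\Phi,\hat B$ be block diagonal, with $n$ copies of the first agent followed by $n$ copies of the second. Compute rational matrices $V_k$ with $\Pi_k=V_k\operatorname{diag}(I_n,0)V_k^{-1}$. Type $k$ is given by (2) with
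$$\Phi_k:=V_k\hat\Phi,\qquad B_k:=\hat BV_k^{-1}.$$
The three types differ only in the coordinates they use for the aggregate.

Choose $\varepsilon$ below an absolute constant $\varepsilon_0$, fixed in Steps 3 and 4, and small enough that we can take $\beta=1/4$. Each $A_k^N$ is then within $1/8$ of $Q$ in norm, and the Jacobian of $F$ is within $3/8$ of $I\otimes Q$. So Assumption III.1 holds with $\mu=1/2$ and $L=5$, and $c=1/50$.

The matrix $A_k^N=Q+\hat\Phi^\top\hat B^\top/N$ is block diagonal. Put
$$\nu:=\varepsilon/N,\qquad a:=1+3\nu,\qquad b:=1-16\nu/3,\qquad q:=1/p .$$
Inverting the $2\times2$ blocks gives
$$p\,G_k^N(p)=h_0(q)\Pi_k+h_1(q)(I-\Pi_k), \tag{14}$$
where
$$h_0(q)=\frac{12\varepsilon bq}{1+5q+4aq^2},\qquad h_1(q)=\frac{3\varepsilon(1+bq)}{(1+q)(1+aq)}.$$
The limit data correspond to $\nu=0$.

*3. An inequality on the imaginary axis:*

**Lemma III.10.** *There is an absolute $\nu_0>0$ such that, for all $\nu\in[0,\nu_0]$ and all real $\tau$,*
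$$\operatorname{Re}h_1(\mathrm i\tau)\ge|h_1(\mathrm i\tau)-h_0(\mathrm i\tau)|.$$
*In particular, $\operatorname{Re}h_0(\mathrm i\tau)\ge0$.*

*Proof.* Let $D(q):=1+5q+4aq^2$ and $R(q):=1+(5-3b)q+(4a+b-4ab)q^2$. Direct computation gives
$$h_1-h_0=\frac{3\varepsilon R(q)}{(1+q)(1+aq)D(q)},\qquad \operatorname{Re}h_1(\mathrm i\tau)=\frac{3\varepsilon\big(1+(b+ab-a)\tau^2\big)}{(1+\tau^2)(1+a^2\tau^2)}.$$
The second expression is positive for small $\nu$. The claim is then equivalent to the nonnegativity of
$$\big(1+(b+ab-a)\tau^2\big)^2|D(\mathrm i\tau)|^2-(1+\tau^2)(1+a^2\tau^2)|R(\mathrm i\tau)|^2 .$$
For every $\nu$, this is a polynomial of degree at most four in $\tau^2$ with zero constant term. At $\nu=0$ it equals
$$(1+\tau^2)^3(1+16\tau^2)-(1+\tau^2)^4=15\tau^2(1+\tau^2)^3 .$$
Its four remaining coefficients are positive at $\nu=0$, and they stay positive for small $\nu$. ∎

*4. The stable case:* Assume $\hat\rho(\Pi)\le1$ and $\alpha<1/100$, and fix any $N\ge2$. The functions $h_j$ are strictly proper, and for $\nu=0$ their poles lie in $\{-1,-1/4\}$. After decreasing $\nu_0$, there is therefore an absolute constant $C$ such that
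$$|h_j(q)|\le\frac{C\varepsilon}{1+|q|},\qquad|h_j'(q)|\le\frac{C\varepsilon}{(1+|q|)^2}$$
whenever $\operatorname{Re}q\ge-1/100$ and $\nu\le\nu_0$. Fix a positive rational $\varepsilon_0\le\min\{\nu_0,1/(20C)\}$.

Let $|\lambda|=1$ and $y:=\lambda-1\ne0$. Then $\operatorname{Re}y=-|y|^2/2$. Hence $q:=\alpha/y$ has real part $-\alpha/2$, and $q':=q+\alpha/2$ is purely imaginary. Every point $\tilde q$ between $q$ and $q'$ satisfies $1+|\tilde q|\ge|q|$. Consequently,
$$\alpha|h_j(q)|\le\frac{|y|}{20},\qquad 2\alpha|h_j(q)-h_j(q')|\le\frac{|y|^2}{20}. \tag{15}$$

Set $m_j:=1+2y+2\alpha h_j(q)$. By the first bound in (15),
$$\begin{aligned}|m_j|^2-|1+2\alpha h_j(q)|^2&=2|y|^2+8\alpha\operatorname{Re}\big(\bar y\,h_j(q)\big)\\&\ge|y|^2 .\end{aligned}$$
Since $|m_j|\le4$ and $|1+2\alpha h_j(q)|\le2$, these two moduli differ by at least $|y|^2/6$. The second bound in (15) and Lemma III.10 now give
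$$|m_j|\ge1+2\alpha\operatorname{Re}h_j(q')+\tfrac7{60}|y|^2,$$
$$|m_1-m_0|\le2\alpha\operatorname{Re}h_1(q')+\tfrac6{60}|y|^2 .$$
Thus $|m_0|>1$ and $|m_1|>1+|m_1-m_0|$.

By (6) and (14),
$$T_k^N(\lambda)=\frac1{m_1}I+\Big(\frac1{m_0}-\frac1{m_1}\Big)\Pi_k .$$
Applying (J1) to the family $\Pi$, we conclude that
$$\hat\rho(T^N(\lambda))\le\frac1{|m_1|}\Big(1+\frac{|m_1-m_0|}{|m_0|}\Big)<1.$$
Theorem III.4(i) and (13) prove (a). A single projection has joint spectral radius one, so the same argument applies to each type on its own.

*5. The unstable case:* Assume $\hat\rho(\Pi)>1$. By (J2), $\rho(\Pi_{\mathbf k})>1$ for some word $\mathbf k$. Fix $t$ so large that the matrices
$$M_k:=\Pi_k+e^{-3\varepsilon t}(I-\Pi_k)$$
also satisfy $\rho(M_{\mathbf k})>1$. Take $p=\eta+\mathrm i/\eta$ and let $\eta\downarrow0$. Since $h_0(0)=0$ and $h_1(0)=3\varepsilon$, equation (14) gives
$$e^{tp}e^{-tE_k(p)}\to M_k,\qquad|e^{tp}|\to1 .$$
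So (11) holds for small $\eta$, and Lemma III.9 proves (b). Undecidability follows from (J3). ∎

For each fixed $N$, the existence of a divergent population, network and stepsize $\alpha<1/100$ is a first-order statement over the reals. It is decidable by Tarski's theorem. Theorem III.6 therefore has two further consequences.

First, the size of the smallest divergent network, when one exists, is not bounded by any computable function of the catalogue. Second, no sound family of algorithmically checkable certificates, such as a hierarchy of matrix inequalities, covers all separation-free catalogues. Otherwise, searching in parallel for a certificate and for a divergent network would distinguish (a) from (b).

## IV. Voltage support example revisited

For the game (3), the matrices in (1) do not depend on $N$:
$$A_k=1,\qquad B_k=\xi_k^\top H_k,\qquad \Phi_k=\xi_k .$$
The quadratic form of the Jacobian of $F$ is
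$$\|x\|^2+N\|\sigma(x)\|^2+3\theta\,\sigma_3(x)\sum_{i:\,k_i=3}x_i\ \ge\ \big(1-\tfrac94\theta^2\big)\|x\|^2 .$$
So Assumption III.1 holds with $\mu=3/4$.

**Proposition IV.1.** *The catalogue (3) is separation-free for $\theta=0$. It needs separation for every $\theta\in(0,1/3]$.*

*Proof.* Let $\theta=0$, $|\lambda|=1$ and $y=\lambda-1\neq0$. The matrix $T_k(\lambda)^{-1}$ is normal. Its eigenvalues are
$$m=1+2y+2\alpha\kappa\psi,\qquad \psi:=\frac{y}{y+\alpha},\qquad \kappa\in\{0,\|\xi_k\|^2\}\subset[0,14].$$
Since $\operatorname{Re}(1/\psi)=1-\alpha/2$, we have $\operatorname{Re}\psi\ge|\psi|^2/2$ for $\alpha\le1$. Therefore
$$|m|^2\ge1+2|y|^2+4\alpha\kappa\big(\tfrac12|\psi|^2-2|y||\psi|\big)\ge1+(2-8\alpha\kappa)|y|^2 .$$
For $\alpha<\min\{c/2,1/56\}$, all $T_k(\lambda)$ are strict Euclidean contractions, and Theorem III.4(i) applies.

For general $\theta$, we have $\Gamma_k=\xi_k\xi_k^\top H_k$, and
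$$\operatorname{tr}(\Gamma_1\Gamma_2\Gamma_3)=55(6+3\theta),\qquad\operatorname{tr}(\Gamma_3\Gamma_2\Gamma_1)=30(11+6\theta).$$
The traces differ by $15\theta$, so Theorem III.5 applies whenever $\theta>0$. ∎

The first statement agrees with the network-independent tuning known for common costs [6]. The second shows how fragile that property is. As $\theta$ leaves zero, the reduced system changes continuously and the boundary layer system does not change at all. Yet $\inf_g\bar\alpha(g)$ drops from a positive number to zero.

## V. Conclusion

For quadratic aggregative games on networks with self-weights at least $1/2$, the worst large-population growth factor of TRADES is given by a joint spectral radius. Directed rings with a suitable seating order approach it. Time-scale separation is unavoidable whenever the agents' static responses violate reciprocity, and deciding whether it is needed is impossible in general. Our results do not cover constraints that are active at the equilibrium. They also leave open the exact worst case among undirected networks.
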